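# The Limits of Short Recurrences in the Hamiltonian Extended Krylov Subspace Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner, Faßbender and Senn showed that a $J$-orthogonal basis of an extended Krylov subspace of a Hamiltonian matrix satisfies short recurrences. We determine how far this extends to other nonsingular matrices $A\in\mathbb R^{2n\times 2n}$, for recurrences that express $A^{\pm1}$ times a basis vector in the basis. Let $d$ be the largest dimension the process can reach without breakdown. If $A^2$ or $A+cA^{-1}$ is skew-Hamiltonian for some real $c$, the projections of $A$ and $A^{-1}$ are block pentadiagonal. For every other matrix with $d\ge25$ and almost every starting vector, one of the two projections has a nonzero $2\times2$ block at distance $\lfloor\sqrt d\rfloor$ from the diagonal. If $A$ is also diagonalizable, one of them has no zero block at all on its first $\lfloor\sqrt d\rfloor$ block superdiagonals. Explicit examples attain this bound up to an additive constant. For $d\ge6$, the original recurrences hold exactly when $A^2$ is skew-Hamiltonian, which does not force $A$ to commute with its $J$-adjoint.

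## 1. Introduction

Let $A\in\mathbb R^{2n\times2n}$ be nonsingular, $u\in\mathbb R^{2n}$, and $J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. We consider nested $J$-orthogonal bases of the extended Krylov subspaces
$$\mathcal K_{r,s}=\operatorname{span}\{A^{-2s}u,\dots,A^{-1}u,u,Au,\dots,A^{2r-1}u\},\qquad r\in\{s,s+1\}. \tag{1.1}$$
Such a basis grows by one pair of vectors per step. In general, each new pair has to be $J$-orthogonalized against all earlier ones. For Hamiltonian $A$, the Hamiltonian Extended Krylov Subspace (HEKS) method of [5] needs at most five earlier vectors per recurrence, and the projections of both $A$ and $A^{-1}$ are sparse. We ask which other matrices have short recurrences, and how long the recurrences must be for the remaining ones.

Several sufficient conditions are known. Lanczos methods with $J$-orthogonal bases exist for Hamiltonian and for symplectic matrices [3, 4]. They correspond to the two families of skew-orthogonal polynomials with local recurrences studied by Kodama and Pierce [11] and by Miki [14]. For general skew-symmetric forms, a symplectic Arnoldi process is used [6]. Short recurrences for orthogonal bases of extended Krylov subspaces of symmetric matrices are treated in [9, 13].

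The model for a necessary condition is the theorem of Faber and Manteuffel [7]; see [12] for its history. If the minimal polynomial of $A$ has degree greater than $s+2$, then the Arnoldi recurrence has at most $s+2$ terms for every starting vector exactly when the adjoint of $A$ is a polynomial in $A$ of degree at most $s$. This theorem and its extension in [8] concern definite forms. For the form $x^TJ_ny$, every vector is isotropic, and all invariant subspaces of small dimension may be isotropic as well. We are not aware of a published necessary condition in this setting, for either polynomial or extended Krylov subspaces.

Our main finding is a gap between constant length and length $\sqrt d$, where $d$ is the largest dimension the process can reach. The recurrences have bounded length if $A^2$ or $A+cA^{-1}$ is skew-Hamiltonian. Otherwise, for $d\ge25$ and almost every $u$, they reach back over about $\sqrt d$ pairs or more, and this is attained. The bound holds for every Jordan structure. For diagonalizable $A$ we also show that none of the pairs in between can be omitted.

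As in [5, 7], a recurrence expresses $A$ or $A^{-1}$ times a basis vector in the basis. Recurrences with auxiliary vectors, such as those in [2], are not covered.

Section 2 collects the facts we need. Section 3 states the criterion for an earlier pair to be absent from a recurrence, and Section 4 derives the classification and the lower bound. Section 5 contains the examples. The necessity part of the criterion is proved in Appendices A and B.

## 2. Preliminaries

We write $\omega(x,y)=x^TJ_ny$, also for complex vectors. Orthogonality, rank and radical of a subspace always refer to the skew-symmetric form at hand. Put
$$\mathcal L[a,b]=\operatorname{span}\{z^a,\dots,z^b\},\qquad \mathcal K[a,b](u)=\{f(A)u: f\in\mathcal L[a,b]\},$$
and let $Z(u)$ be the cyclic subspace spanned by all $A^ju$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. It then holds for almost all real vectors.

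The following facts are valid for any invertible operator $A$ on a finite-dimensional complex space $V$ with a skew-symmetric form $\omega$, which may be degenerate.

1. An operator $W$ is *skew-Hamiltonian* if $\omega(Wx,x)=0$ for all $x$, or equivalently $\omega(Wx,y)=\omega(x,Wy)$ for all $x,y$. If $A$ is skew-Hamiltonian, then $\omega$ vanishes on every $Z(u)$, because $\omega(A^au,A^bu)=\omega(A^bu,A^au)$.

2. A hyperplane of a subspace $Z$ has rank at least $\operatorname{rank}Z-2$. If two subspaces of codimensions $a$ and $b$ in $Z$ are orthogonal, then $\operatorname{rank}Z\le a+b$.

3. For a skew-symmetric matrix $\Omega$, call an index set $I$ *regular* if the principal submatrix $\Omega_I$ is nonsingular. The empty set is regular. Taking Schur complements shows that there are regular sets of every even size up to $\operatorname{rank}\Omega$. If $I$ is regular and $j\in I$, expansion of the Pfaffian along row $j$ shows that $I\setminus\{j,j'\}$ is regular for some $j'\in I\setminus\{j\}$.

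4. Define the vector $\kappa=\kappa(v_1,\dots,v_{2k-1})$ by
$$\psi(\kappa)=(\psi\wedge\omega^{k-1})(v_1,\dots,v_{2k-1})\quad\text{for all linear functionals }\psi .$$
It is multilinear in the $v_j$ and lies in the radical of their span. It is nonzero exactly when this span has dimension $2k-1$ and rank $2k-2$. This is the usual Pfaffian formula for skew-orthogonal polynomials [1].

5. If $Z$ is cyclic, the products $v\wedge Av\wedge\dots\wedge A^{k-1}v$ with $v\in Z$ span $\Lambda^kZ$. Indeed, $Z$ is a quotient of $\mathbb C[z]$, and $\Lambda^k\mathbb C[z]$ is the space of alternating polynomials in $z_1,\dots,z_k$. There $g\wedge zg\wedge\dots\wedge z^{k-1}g$ is the Vandermonde determinant times $g(z_1)\cdots g(z_k)$, and the latter products span the symmetric polynomials.

6. If $Z$ is cyclic of rank at least $2k$, the vectors $\kappa(v,Av,\dots,A^{2k-2}v)$ with $v\in Z$ span $Z$. Otherwise, by item 5, some nonzero functional $\psi$ on $Z$ satisfies $\psi\wedge\omega^{k-1}=0$. Then $\omega^{k-1}$ vanishes on $\ker\psi$, contrary to item 2.

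Define the even number
$$d=\max_u\ \operatorname{rank}Z(u).$$
The maximum is attained for generic $u$. By item 5, if $2k\le d$, then $\mathcal K[a,a+2k-1](u)$ is nondegenerate of dimension $2k$ for generic $u$.

The Laurent polynomials $f$ for which $f(A)g(A)$ is skew-Hamiltonian for every Laurent polynomial $g$ form an ideal. It is generated by a monic divisor $h$ of the minimal polynomial of $A$. Put
$$\delta=\deg h,\qquad M=\mathbb C[z,z^{-1}]/(h),$$
$$\varphi_w(f,g)=\omega(f(A)w,g(A)w),\qquad r_w(f)=\varphi_w(f,1).$$
For $f\in(h)$ we have $\varphi_w(f,g)=\omega(w,f(A)g(A)w)=0$. Thus $\varphi_w$ is a form on $M$, and $d\le\delta$.

For each monic divisor $e\ne h$ of $h$, the set
$$V_e=\{w: r_w(ef)=0\text{ for all }f\}$$
is a proper algebraic cone in $V$. Call $w$ *full* if it lies in none of these cones and $\varphi_w$ has rank $d$. The full vectors form a nonempty Zariski open set. For full $w$, the pairing $(f,g)\mapsto r_w(fg)$ on $M$ is nondegenerate, since its kernel is an ideal.

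Let $T\in\{A,A^{-1}\}$. We call a Laurent polynomial $p$ a *cyclic adjoint* of $T$ if
$$\omega(x,Ty)=\omega(p(A)x,y)\qquad\text{for all }u\text{ and all }x,y\in Z(u). \tag{2.1}$$

**Lemma 2.1.** *The Laurent polynomial $p$ is a cyclic adjoint of $T$ if and only if $T+p(A)$ and $Tp(A)$ are skew-Hamiltonian.*

*Proof.* Put $\beta(x,y)=\omega(x,Ty)-\omega(p(A)x,y)$. Then
$$\beta(x,x)=-\omega((T+p(A))x,x),\qquad \beta(Tx,x)=-\omega(Tp(A)x,x).$$
This proves necessity. If both expressions vanish identically, then $\beta$ is skew-symmetric and $T$ is skew-Hamiltonian with respect to $\beta$. By item 1, $\beta$ vanishes on the cyclic subspaces of $T$, which are those of $A$. ∎

For real $A$, taking real parts of the coefficients of a cyclic adjoint gives a cyclic adjoint again.

## 3. Recurrences of the $J$-Orthogonal Extended Krylov Process

Let $\mathcal W_m$ be the space (1.1) with $r+s=m$. Thus $\mathcal W_0=\{0\}$ and
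$$\mathcal W_m=\begin{cases}\mathcal K[1-m,m](u),&m\text{ odd},\\ \mathcal K[-m,m-1](u),&m\text{ even}.\end{cases}$$
The first $m$ steps can be carried out without breakdown when $\mathcal W_1,\dots,\mathcal W_m$ are nondegenerate of dimensions $2,\dots,2m$. By Section 2, at most $d/2$ steps are possible, and almost every $u$ allows that many.

The $m$th pair of basis vectors spans
$$\mathcal B_m=\mathcal W_m\cap\mathcal W_{m-1}^\perp .$$
The vector of this pair that is computed first is a multiple of
$$w_m=w_m(u)=\kappa(A^{1-m}u,\dots,A^{m-1}u).$$
In the notation of [5], it is $u_j$ for $m=2j-1$ and $x_j$ for $m=2j$. The other vector is obtained by $J$-orthogonalizing $Aw_m$ (for odd $m$) or $A^{-1}w_m$ (for even $m$) against $\mathcal B_1,\dots,\mathcal B_{m-1}$.

Let $S\in\mathbb R^{2n\times d}$ be the final basis matrix and $T\in\{A,A^{-1}\}$. We order the rows and columns of the projection $J_{d/2}^TS^TJ_nTS$ pair by pair. Its $2\times2$ block in position $(i,m)$ vanishes exactly when $\omega(\mathcal B_i,T\mathcal B_m)=0$. This does not depend on the bases chosen within the pairs.

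We say that pair $i$ is *absent from* $Tw_m$ if $\omega(\mathcal B_i,Tw_m)=0$ for every real $u$ that allows $m$ steps. The space $\mathcal B_i$ is spanned by two vectors that are polynomial in $u$: apply $\kappa$ to the power basis of $\mathcal W_{i-1}$ together with either of the two new powers. Absence therefore amounts to two polynomial identities, which then hold for complex $u$ too. If pair $i$ is not absent, then $Tw_m$ has a nonzero component in $\mathcal B_i$ for almost every $u$.

**Theorem 3.1.** *Let $A\in\mathbb R^{2n\times2n}$ be nonsingular, $T\in\{A,A^{-1}\}$, $1\le i<m\le d/2$ and $k=m-i$. Assume that $i=1$ or that $A$ is diagonalizable over $\mathbb C$. Then pair $i$ is absent from $Tw_m$ if and only if $T$ has a cyclic adjoint in*
$$\mathcal L[-k,k-1]\quad(i\text{ odd}),\qquad\qquad \mathcal L[1-k,k]\quad(i\text{ even}).$$

*Proof.* If $p$ is such a cyclic adjoint, then $p(A)\mathcal W_i\subseteq\mathcal K[1-m,m-1](u)$. This space is orthogonal to $w_m$, so (2.1) gives $\omega(\mathcal B_i,Tw_m)=0$. The converse is proved in Appendix A for $i=1$ and in Appendix B for diagonalizable $A$. ∎

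The hypothesis of the converse concerns only two coefficients in a single step. The idea for $i=1$ is to prescribe $w=w_m$ and look for the starting vectors that lead to it. They arise from sets of $2m-2$ zeros of the function $\theta\mapsto\omega((A-\theta I)^{-1}w,w)$. Each such set gives two interpolation conditions, and together these bound the degree of the adjoint.

**Remark 3.2.** If $T$ has a cyclic adjoint $p\in\mathcal L[-\ell,\ell]$, then $p(A)\mathcal W_i\subseteq\mathcal W_{i+\ell+1}$. Hence block $(i,m)$ of the projection of $T$ vanishes for $m-i\ge\ell+2$. Since $T\mathcal W_m\subseteq\mathcal W_{m+2}$, the blocks with $i-m\ge3$ vanish for every $A$.

## 4. Matrices with Short Recurrences

Throughout this section, $d>0$. We first bound $d$ in terms of the degree of a cyclic adjoint. Counting the fixed points of the twice applied adjoint is an idea of Faber and Manteuffel [7]. The quotient $\Phi$ below is the second dynatomic function of $p$; see [15, Section 4.1].

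**Lemma 4.1.** *Let $p$ be a cyclic adjoint of $A$, of degree $D$ as a rational function.*

*(a) Modulo $h$, $p$ is unique, and $p\tilde p\equiv1$ for every cyclic adjoint $\tilde p$ of $A^{-1}$.*

*(b) Either $p(z)=c-z$, or $p(z)=c/z$ with $c\neq0$, or $d\le D(D-1)$.*

*Proof.* Let $w$ be full, and write $\varphi=\varphi_w$ and $r=r_w$. We have $\varphi(f,zg)=\varphi(pf,g)$ for all $f,g\in M$. In particular, $r(pf)=\varphi(f,z)$ and $r(p\tilde pf)=r(f)$. This gives (a).

If $pf=0$ in $M$, then $r(fg)=\varphi(pfg,z^{-1})=0$ for all $g$, so $f=0$. Thus $p$ is a unit of $M$, and
$$\varphi(f,g)=r\big(f\cdot(g\circ p)\big)$$
for all Laurent polynomials $f,g$. Consequently $\sigma(g)=g\circ p$ is a well-defined algebra endomorphism of $M$, and $r(\sigma g)=\varphi(1,g)=-r(g)$. Moreover,
$$r(zf)=-\varphi(1,zf)=-\varphi(p,f)=\varphi(f,p)=r(f\,\sigma p).$$
Hence $\sigma$ interchanges $z$ and $p$.

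Let $f[x,y]=(f(x)-f(y))/(x-y)$ denote the divided difference, and put $\Phi=1+p[z,p(z)]$. As rational functions,
$$(p-z)\Phi=p\circ p-z .$$
In $M$ we therefore have $(p-z)\Phi=0$ and $\sigma\Phi=\Phi$. It follows that
$$2r(f\Phi)=r\big((f-\sigma f)\Phi\big)=r\big(f[z,p]\,(z-p)\Phi\big)=0\qquad\text{for all } f.$$
So $\Phi=0$ in $M$. That is, $\Phi$ vanishes at every root of $h$ with at least the multiplicity of that root. This excludes constant $p$ and $p=z$, for which $\Phi=1$ and $\Phi=2$.

If $p\circ p=z$ identically, then $D=1$, and the Laurent polynomial $p$ is $c-z$ or $c/z$. Otherwise $p$ has $D+1$ and $p\circ p$ has $D^2+1$ fixed points on the Riemann sphere, counted with multiplicity. Every fixed point of $p$ is a fixed point of $p\circ p$ of at least the same multiplicity. At a root of $h$, the order of $\Phi$ is the difference of the two multiplicities. Thus $d\le\delta\le D^2-D$. ∎

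Call $A$ *exceptional* if $A^2$ is skew-Hamiltonian or if $A+cA^{-1}$ is skew-Hamiltonian for some real $c$. In the second case $c\neq0$, since $d>0$. By Lemma 2.1, these conditions say that $A$ has the cyclic adjoint $-z$ or $c/z$. Then $A^{-1}$ has the cyclic adjoint $-1/z$ or $z/c$.

**Theorem 4.2.** *Let $A\in\mathbb R^{2n\times2n}$ be nonsingular with $d>0$.*

*(a) If $A$ is exceptional, the projections of $A$ and $A^{-1}$ are block pentadiagonal.*

*(b) Suppose that $A$ is not exceptional, $\ell\ge5$ and $d>\ell(\ell-1)$. Then there is $T\in\{A,A^{-1}\}$ such that, for almost every $u$, the vector $Tw_m$ has a nonzero component in $\mathcal B_1$ for $m=2,\dots,\ell+1$.*

*(c) If in (b) the matrix $A$ is diagonalizable, $T$ can be chosen so that, for almost every $u$, the vector $Tw_m$ has a nonzero component in $\mathcal B_i$ whenever $i<m\le d/2$ and $m-i\le\ell$.*

*Proof.* Part (a) is Remark 3.2 with $\ell=1$.

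Suppose that (b) or (c) fails for both choices of $T$. Theorem 3.1 gives cyclic adjoints $p$ of $A$ and $\tilde p$ of $A^{-1}$, each lying in $\mathcal L[-\ell,\ell-1]$ or in $\mathcal L[1-\ell,\ell]$. Then $p\tilde p-1$ is a power of $z$ times a polynomial of degree at most $4\ell-2$. By Lemma 4.1(a), this polynomial is divisible by $h$. But
$$\deg h\ge d>\ell(\ell-1)\ge4\ell-2 .$$
So $p\tilde p=1$, which forces $p=cz^j$ with $|j|\le\ell$. Lemma 4.1(b) leaves only $p=-z$ and $p=c/z$. Hence $A$ is exceptional. ∎

For $d\ge25$ we may take $\ell=\lfloor\sqrt d\rfloor$. In case (c), every second step $m$ of the process then needs at least $\min\{m-1,\lfloor\sqrt d\rfloor\}$ earlier pairs. The final projection of $T$ has at least $(\frac12-o(1))d^{3/2}$ nonzero entries, compared with $O(d)$ in [5].

If $d=2n$, the relation (2.1) holds for all $x,y$. The exceptional matrices are then the Hamiltonian matrices and the matrices with $A^TJ_nA=cJ_n$.

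We can also say exactly when the recurrences of [5] hold without any change.

**Corollary 4.3.** *Let $A$ be nonsingular with $d\ge6$. The HEKS recurrences hold for every starting vector, as long as no breakdown occurs, if and only if $A^2$ is skew-Hamiltonian.*

*Proof.* The recurrences include $A^{-1}w_2\in\mathcal B_2$ and $Aw_3\in\mathcal B_3$. By Theorem 3.1 there are cyclic adjoints $\tilde p\in\mathcal L[-1,0]$ of $A^{-1}$ and $p\in\mathcal L[-2,1]$ of $A$. Since $p\tilde p-1\in\mathcal L[-3,1]$ and $\delta\ge6$, we get $p\tilde p=1$. So $p$ is a multiple of $1$ or of $z$, and Lemma 4.1(b) gives $p=-z$.

Conversely, let $A^2$ be skew-Hamiltonian, and let $Z$ be the real cyclic subspace of $u$. On $Z\oplus Z^*$, the form
$$((x,\xi),(x',\xi'))\mapsto\omega(x,x')+\xi'(x)-\xi(x')$$
is nondegenerate. By (2.1) with $p=-z$, the operator $(x,\xi)\mapsto(Ax,-\xi\circ A)$ is Hamiltonian for this form. Up to scaling of the vectors, its process started at $(u,0)$ is the process of $A$ started at $u$. So the results of [5] apply. ∎

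**Remark 4.4.** Proposition A.1 with $a=0$ treats the polynomial Krylov subspaces of the Hamiltonian Lanczos method [3]. Suppose that the first pair is absent from the corresponding recurrence in step $m$, where $3\le m\le d/2$. Then $A$ has a polynomial cyclic adjoint of degree at most $2m-3$. By Lemmas 2.1 and 4.1, either $A^2-cA$ is skew-Hamiltonian for some real $c$, or $d\le(2m-3)(2m-4)$. Example 1 with $\ell=2m-3$ attains this bound. In the extended process, the recurrence for $A^{-1}$ rules out the shifts $c\ne0$.

## 5. Examples

In both examples we specify a real operator and a nondegenerate real skew-symmetric form. A choice of symplectic basis turns the form into $x^TJ_ny$.

### 5.1. Example 1

Let $\ell\ge3$ and
$$\chi(z)=\frac{z^{\ell^2-1}-1}{z^{\ell-1}-1}.$$
This real polynomial has $\ell(\ell-1)$ simple roots, and $\zeta\mapsto\zeta^\ell$ is an involution of the roots without fixed points. Let $A$ be multiplication by $z$ on $\mathbb R[z]/(\chi)$, and put
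$$\omega(f,g)=\sum_{\chi(\zeta)=0}(\zeta-\zeta^\ell)\,f(\zeta)\,g(\zeta^\ell).$$
The form is real, skew-symmetric and nondegenerate. The space is cyclic, so $d=2n=\ell(\ell-1)$ and $h=\chi$.

The matrix $A$ is diagonalizable, and $z^\ell$ and $z^{-\ell}$ are cyclic adjoints of $A$ and $A^{-1}$. Since $\deg\chi>\ell+1$, the monomial $z^\ell$ is not congruent to $c-z$ or $c/z$ modulo $\chi$. By Lemma 4.1(a), $A$ is not exceptional.

By Remark 3.2, both projections vanish beyond block superdiagonal $\ell+1=\lceil\sqrt d\rceil+1$. So the lower bound $\lfloor\sqrt d\rfloor$ is attained up to an additive constant. For $\ell\ge5$, Theorem 3.1 shows that pair 1 is absent from $A^{-1}w_{\ell+1}$ and pair 2 is absent from $Aw_{\ell+2}$. Hence the threshold $d>\ell(\ell-1)$ in Theorem 4.2(c) is exact for every $\ell\ge5$.

### 5.2. Example 2

Let $\Lambda\in\mathbb R^{k\times k}$ be diagonal with distinct positive entries. Put
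$$A=\operatorname{diag}(\Lambda,-\Lambda,\Lambda,-\Lambda),\qquad G_0=\operatorname{diag}(J_k,J_k),\qquad G_1=J_{2k},$$
and use the form $x^TGy$ with $G=G_0+2G_1$. The matrices $G_0$ and $G_1$ commute and have square $-I$, so $G^{-1}=\frac13(G_0-2G_1)$.

The symmetric matrix $A$ anticommutes with $G_0$ and commutes with $G_1$. Thus $A^2$ commutes with $G$ and is skew-Hamiltonian. The first $2k$ coordinates span a nondegenerate cyclic subspace, and the minimal polynomial has degree $2k$, so $d=2k$. For $k\geq3$, Corollary 4.3 shows that the HEKS recurrences hold.

The adjoint of $A$ is
$$A^\star=G^{-1}AG=\tfrac13(5I+4G_0G_1)A,$$
and
$$A^\star A-AA^\star=\tfrac83G_0G_1A^2\ne0 .$$
So the normality conclusion of the Faber–Manteuffel theorem fails for $J$-orthogonal bases, however large $d$ is. This is why (2.1) is restricted to cyclic subspaces.

## 6. Concluding Remarks

Among matrices with large $d$, the $J$-orthogonal extended Krylov process has recurrences of bounded length exactly when $A^2$ or $A+cA^{-1}$ is skew-Hamiltonian. Allowing a wider band for the two projections admits no further matrices until the block bandwidth reaches about $\sqrt d$.

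The bound on the bandwidth holds for every Jordan structure. The stronger statement that no block within the band vanishes has been proved only for diagonalizable matrices. We do not know whether Theorem 3.1 holds for $i>1$ without that assumption.

## Appendix A. Derivation of the Cyclic Adjoint from the First Pair

We work in the general setting of Section 2. The case $i=1$ of Theorem 3.1 is the following statement with $a=m-1$.

**Proposition A.1.** *Let $T\in\{A,A^{-1}\}$, $2\le m\le d/2$, $N=2m-2$ and $0\le a\le N-1$. Suppose that, for every $u\in V$, the vector $T\kappa(A^{-a}u,\dots,A^{N-a}u)$ is orthogonal to $u$ and to $Au$. Then $T$ has a cyclic adjoint in $\mathcal L=\mathcal L[-a,N-1-a]$.*

Write $T=t(A)$ with $t=z^{\pm1}$. Since $N<\delta$, we may regard $\mathcal L$ as a subspace of $M$. For any $w$, the hypothesis applied to $u=g(A)w$ reads
$$\varphi_w(g,t\kappa_g)=\varphi_w(zg,t\kappa_g)=0\qquad\text{for all }g\in M, \tag{A.1}$$
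where $\kappa_g=\kappa(z^{-a}g,\dots,z^{N-a}g)$ is formed in $(M,\varphi_w)$.

For full $w$ there is a unique $P_w\in M$ with
$$\varphi_w(f,t)=r_w(P_wf)\qquad\text{for all }f\in M. \tag{A.2}$$
By Cramer's rule, $P_w$ is a rational function of $w$ that is continuous on the full vectors. It is homogeneous of degree zero. Steps 1 to 3 show that $P_w\in\mathcal L$. Steps 4 and 5 show that $P_w$ does not depend on $w$.

### A.1. Step 1: General position

Fix a full vector $w_0$ and put $\varphi=\varphi_{w_0}$. For a polynomial $g$ of degree less than $\delta$, let $w=g(A)w_0$. Then $\varphi_w(f,f')=\varphi(gf,gf')$. For generic $g$, the class of $g$ is a unit of $M$ and $w$ is full, since both are Zariski open conditions that hold for $g=1$. We claim that the following also hold for generic $g$:

- (i) $r_w(z)\ne0$.
- (ii) The function $R_w(\theta)=r_w(1/(z-\theta))$, defined for $h(\theta)\ne0$, has only simple zeros.
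- (iii) The radical of $\varphi_w$ contains no element $(\alpha z+\beta)/(z-\theta)$ with $(\alpha,\beta)\ne(0,0)$ and $h(\theta)\ne0$.

We first show that the symmetric form
$$\eta(f,g)=\varphi(f,zg)-\varphi(zf,g)$$
has rank at least two. It is nonzero, since otherwise item 1 would give $\varphi=0$. Suppose that $\eta(f,g)=\psi(f)\psi(g)$ for a functional $\psi\neq0$. The element $\kappa_g$, formed in $(M,\varphi)$, is orthogonal to $g$ and $zg$ because $0\le a\le N-1$. Together with (A.1), this gives
$$\eta(g,\kappa_g)=0\ \text{ if }t=z,\qquad\quad \eta(g,z^{-1}\kappa_g)=0\ \text{ if }t=z^{-1}.$$
These are polynomial identities in $g$, so the factor $\psi(g)$ can be cancelled. In either case a nonzero functional vanishes on all $\kappa_g$. This contradicts item 6, as $d\ge2m$.

Now (i) follows from $r_w(z)=-\frac12\eta(g,g)$.

For (ii), put $v=g/(z-\theta)$. Then
$$R_w(\theta)=\varphi(v,(z-\theta)v)=\tfrac12\eta(v,v).$$
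If (ii) were not generic, there would be a multiple zero $\theta(g)$ depending holomorphically on $g$ in some open set. Differentiate $R_w(\theta(g))=0$ in an arbitrary direction $g'$. The derivative with respect to $\theta$ vanishes, so $\eta(v,g'/(z-\theta))=0$. Hence $g\in(z-\theta)\ker\eta$. But a one-parameter algebraic family of subspaces of codimension at least two cannot cover an open set.

For (iii), fix $\theta$ and $[\alpha:\beta]$. Multiplication by $(\alpha z+\beta)/(z-\theta)$ on $M$ has corank at most one. So the $g$ that it maps into the radical of $\varphi$ form a subspace of codimension at least $d-1\ge3$. These subspaces depend on two parameters, and a generic $g$ lies in none of them.

By continuity, $P_{w_0}\in\mathcal L$ follows once we show that $P_w\in\mathcal L$ for every full $w$ satisfying (i)–(iii). In Steps 2 and 3 we fix such a $w$ and write $\varphi,r,R,P$ for $\varphi_w,r_w,R_w,P_w$.

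### A.2. Step 2: The zeros of $R$ and their Gram matrix

For a polynomial $F$, put
$$F^\sharp(\theta)=r\left(\frac{F(z)-F(\theta)}{z-\theta}\right).$$
Since $r(1)=0\ne r(z)$, we have $F^\sharp=0$ if $\deg F\le1$, and $\deg F^\sharp=\deg F-2$ otherwise. For $h(\theta)\ne0$,
$$r\left(\frac{F}{z-\theta}\right)=F^\sharp(\theta)+F(\theta)R(\theta). \tag{A.3}$$
Taking $F=h$ gives $R=-h^\sharp/h$.

If $h(\lambda)=0$, then $h/(z-\lambda)$ spans a one-dimensional ideal of $M$. As $w$ is full, $r$ does not vanish on it, so $h^\sharp(\lambda)\ne0$. By (ii), $R$ therefore has $\delta-2$ distinct zeros $\theta_1,\dots,\theta_{\delta-2}$, none of which is a root of $h$.

Put $x_j=1/(z-\theta_j)\in M$. The elements $1,x_1,\dots,x_{\delta-2}$ are independent, because multiplication by $h^\sharp$ turns them into independent polynomials of degree less than $\delta$. They thus form a basis of the hyperplane $\ker r=1^\perp$. This hyperplane has radical $\mathbb C1+\operatorname{rad}\varphi$ and rank $d-2$. Hence the matrix
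$$\Omega=[\varphi(x_j,x_k)]$$
has rank $d-2\ge N$. It has no zero row, since otherwise $x_j-\alpha\in\operatorname{rad}\varphi$ for some $j$ and $\alpha$, contrary to (iii).

We need the following exchange property.

> If $I$ is regular with $|I|=N$ and $j\notin I$, there is a regular set $I'$ with $j\in I'$, $|I'|=N$ and $|I\cap I'|\ge N-2$.

To prove it, let $X_I=\operatorname{span}\{x_k:k\in I\}$. Suppose first that $x_j$ is not orthogonal to $X_I$. Then the radical of $X_I+\mathbb Cx_j$ is spanned by $x_j-y$ with $0\ne y\in X_I$. Replace by $j$ an index of $I$ that has a nonzero coefficient in $y$. The resulting vectors span a complement of the radical, so the new set is regular.

Now suppose that $x_j\perp X_I$. Choose $k$ with $\Omega_{jk}\ne0$; then $k\notin I$. By item 3, choose a regular $I_0\subset I$ with $N-2$ elements. The set $I'=I_0\cup\{j,k\}$ has Pfaffian $\pm\Omega_{jk}\operatorname{Pf}\Omega_{I_0}\ne0$.

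### A.3. Step 3: $P_w\in\mathcal L$

Let $F$ be the polynomial of degree less than $\delta$ that represents $z^aP$. Let $I$ be regular with $|I|=N$, and put
$$q(z)=\prod_{j\in I}(z-\theta_j),\qquad g=z^a/q\in M .$$
The elements $z^{-a}g,\dots,z^{N-a}g$ are $1/q,\dots,z^N/q$. By partial fractions they form a basis of $\mathbb C1+X_I$, whose radical is $\mathbb C1$. So $\kappa_g$ is a nonzero constant.

Now (A.1) and (A.2) give $r(F/q)=r(zF/q)=0$. Expand $1/q$ and $z/q$ in partial fractions, using $N\ge2$, and apply (A.3). This yields
$$\sum_{j\in I}\frac{F^\sharp(\theta_j)}{q'(\theta_j)}=0,\qquad\sum_{j\in I}\frac{\theta_jF^\sharp(\theta_j)}{q'(\theta_j)}=0 .$$
Let $\pi_I$ be the Lagrange interpolant of $F^\sharp$ at the nodes $\theta_j$, $j\in I$. The two equations say that $\pi_I(\theta)/q(\theta)=O(\theta^{-3})$ at infinity. Thus $\deg\pi_I\le N-3$, which for $N=2$ means $\pi_I=0$.

It follows that $\pi_I=\pi_{I'}$ whenever two such sets share $N-2$ indices. By the exchange property, one fixed $\pi_I$ agrees with $F^\sharp$ at all $\delta-2$ zeros. Both polynomials have degree at most $\delta-3$, so $F^\sharp=\pi_I$. Hence $\deg F\le N-1$, that is, $P\in\mathcal L$.

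### A.4. Step 4: Hypersurfaces in $V_e$

We show that if $V_e$ contains a hypersurface, then
$$d\le\deg e+2. \tag{A.4}$$

In this case an irreducible component of the cone $V_e$ is the zero set of a nonconstant homogeneous polynomial. Let $w_0$ be full and $Z=Z(w_0)$. Since $w_0\notin V_e$, the restriction of the polynomial to $Z$ is nonzero. So $V_e$ contains an irreducible hypersurface $C$ of $Z$.

The vectors $v\in Z$ with $Z(v)\ne Z$ form the union of the hyperplanes $(A-\lambda I)Z$, where $\lambda$ runs through the eigenvalues of $A|_Z$. Each of these hyperplanes is cyclic. Put $Z'=C$ if $C$ is one of them, and $Z'=Z$ otherwise. In both cases $Z(v)=Z'$ for all $v$ in a dense subset of $C$.

For $v\in V_e$ we have $e(A)Z(v)\perp v$. Hence
$$e(A)Z'\perp\operatorname{span}C .$$
As $Z'$ is cyclic, the first space has codimension at most $\deg e+1$ in $Z$. The second has codimension at most one. Item 2 gives (A.4).

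### A.5. Step 5: $P_w$ is constant

Write $P_w=G(w)/Q(w)$, where $G:V\to\mathcal L$ and $Q:V\to\mathbb C$ are polynomial and no nonconstant factor of $Q$ divides all components of $G$. By (A.2),
$$r_w(G(w)f)=Q(w)\,\varphi_w(f,t)\qquad\text{for all }w\in V,\ f\in M.$$

Suppose that $Q$ is not constant, and let $Y$ be an irreducible component of its zero set. Then $G(w)\ne0$ on a dense subset of $Y$. Each such $w$ lies in $V_e$ for
$$e=\gcd(h,z^aG(w)),\qquad\deg e\le N-1 .$$
There are finitely many divisors $e$ of $h$, so $Y$ lies in one such $V_e$. Then (A.4) gives $d\le N+1<2m$, a contradiction.

Thus $P_w$ is polynomial in $w$. Being homogeneous of degree zero, it is a constant $p\in\mathcal L$. By (A.2) and continuity,
$$\omega(x,Ty)=\omega(p(A)x,y)\qquad\text{whenever }x\in Z(y).$$
The vectors $y$ with $Z(y)=Z(u)$ are dense in $Z(u)$, so (2.1) follows. This proves Proposition A.1. ∎

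## Appendix B. Derivation of the Cyclic Adjoint from an Arbitrary Pair

Let $A$ be diagonalizable, and let pair $i$ be absent from $Tw_m$, where $i<m\le d/2$. Put $k=m-i$ and $T=t(A)$.

Fix a complex cyclic subspace $Z$ of rank $d$. It has a basis of eigenvectors $e_j$ with distinct eigenvalues $\lambda_j$. Regular sets now refer to the matrix $[\omega(e_j,e_{j'})]$. Call $\{j,j'\}$ an *edge* if $\omega(e_j,e_{j'})\ne0$, and write $Z_I=\operatorname{span}\{e_j:j\in I\}$.

### B.1. Step 1: The edges are disjoint

Let $I$ be regular with $|I|=2m-2$, and let $j\notin I$. The space $Z'=Z_I+\mathbb Ce_j$ is cyclic, has rank $2m-2$, and has a one-dimensional radical $\mathbb Cy$.

If $Z(v)=Z'$, then $w_m(v)$ is a nonzero multiple of $y$. The identity $\omega(w_i(v),Tw_m(v))=0$ therefore gives $\omega(w_i(v),Ty)=0$ for these $v$, and by continuity for all $v\in Z'$. Since $2i\le2m-2$, the vectors $w_i(v)$ span $Z'$ by item 6. So $Ty\in\mathbb Cy$, and $y$ is a multiple of one of the basis eigenvectors. As $I$ is regular, this eigenvector is $e_j$.

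We have shown that no edge joins a regular set of size $2m-2$ to its complement.

Now let $\{j,j'\}$ be an edge outside such a set $I$. One exists because $d\ge2m$. If $I_0\subset I$ is regular of size $2m-4$, then $I_0\cup\{j,j'\}$ is regular of size $2m-2$. No edge leaves this set and none leaves $I$. Hence $\{j,j'\}$ meets no other edge.

Any edge inside $I$ is also outside some regular set of size $2m-2$. Indeed, by item 3 we can choose $I_0$ to omit one of its ends, and then $I_0\cup\{j,j'\}$ omits both. So all edges are disjoint, and there are $d/2$ of them.

### B.2. Step 2: Deflation of $i-1$ edges

Let $I$ be a union of $i-1$ edges, and let $Z'$ be the span of the $e_j$ with $j\notin I$. By Step 1, $Z=Z_I\oplus Z'$ is an orthogonal sum. The space $Z'$ is cyclic of rank $d-2i+2\ge2(k+1)$.

For $v\in Z'$ put
$$\pi(z)=\prod_{j\in I}(z-\lambda_j),\qquad u_\rho=\rho\sum_{j\in I}e_j+v,\qquad v'=A^{1-i}\pi(A)v .$$
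The map $v\mapsto v'$ is an automorphism of $Z'$. For $b'-b+1\ge2i-2$, division by $\pi$ gives
$$\mathcal L[b,b']=\mathcal L[b,b+2i-3]\oplus\pi\,\mathcal L[b,b'-2i+2].$$
For $f$ in the first summand, the vectors $f(A)u_\rho/\rho$ converge as $\rho\to\infty$, and their limits fill $Z_I$. For $f$ in the second summand, $f(A)u_\rho=f(A)v$. Therefore
$$\mathcal K[b,b'](u_\rho)\longrightarrow Z_I\oplus\mathcal K[b+i-1,b'-i+1](v'),$$
provided the powers spanning the last space are independent.

Take $v$ generic, and apply this to $\mathcal W_{i-1}$, $\mathcal W_i$ and $\mathcal K[1-m,m-1](u_\rho)$. The first two limits are nondegenerate and the third has a one-dimensional radical. So $\mathcal B_i$ converges to $\operatorname{span}\{v',Av'\}$ for odd $i$ and to $\operatorname{span}\{A^{-1}v',v'\}$ for even $i$. The line $\mathbb Cw_m$ converges to the radical of $\mathcal K[-k,k](v')$.

The relation $\omega(\mathcal B_i,Tw_m)=0$ passes to the limit, and then holds for all $v'$ as a polynomial identity. This is the hypothesis of Proposition A.1 on $Z'$, with $k+1$ in place of $m$. For odd $i$ we use $u=v'$ and $a=k$. For even $i$ we use $u=A^{-1}v'$ and $a=k-1$.

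We obtain a Laurent polynomial $p_I$ in the $2k$-dimensional space stated in Theorem 3.1 such that
$$p_I(\lambda_j)=t(\lambda_{j'}),\qquad p_I(\lambda_{j'})=t(\lambda_j) \tag{B.1}$$
for every edge $\{j,j'\}$ outside $I$.

### B.3. Step 3: One polynomial for all cyclic subspaces

If $I$ and $I'$ differ by the exchange of one edge, then $p_I$ and $p_{I'}$ agree at $d-2i\ge2k$ nonzero points. So they are equal, and all $p_I$ coincide with a single $p$. Every edge lies outside some $I$. Hence $p$ satisfies (B.1) for all edges, which means that
$$\omega(x,Ty)=\omega(p(A)x,y)\qquad\text{for all }x,y\in Z. \tag{B.2}$$

By (B.1), $p$ is determined by the pairs of eigenvalues that belong to the edges. So only finitely many $p$ occur as $Z$ varies. For each of them, the vectors $u$ for which (B.2) holds on $Z(u)$ form an algebraic set. These finitely many sets contain every $u$ with $\operatorname{rank}Z(u)=d$, so one of them is all of $\mathbb C^{2n}$. The corresponding $p$ is a cyclic adjoint of $T$. This completes the proof of Theorem 3.1. ∎
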